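\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{{\bf A topological limit to the smoothness\\ of covariance fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Balov's continuity theorem for covariance fields can be improved. For a Lipschitz density on a closed Riemannian manifold of dimension at least two, the field has Lipschitz first derivatives, and its trace, the Fr\'echet function, has Lipschitz second derivatives. Our main result is that topology can forbid the next derivative. On every closed surface other than the sphere, the projective plane and the torus, for every smooth metric and every smooth positive density, the trace fails to be three times differentiable on a set of positive length. The cause is the existence of four minimizing geodesics that leave one point and reach another in incompatible cyclic orders. Flat Klein bottles show that both results are sharp.
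\end{abstract}

\section{Preliminaries}

A covariance field is an average of tensors that jump across the cut locus. One may hope that a good metric and a good density make this average smooth. We prove that for smooth positive densities on closed surfaces this can happen only on the sphere, the projective plane and the torus. On every other closed surface the trace of the field is always of class $C^{2,1}$ and never of class $C^3$ (Theorems \ref{th:upper} and \ref{th:main}).

We begin with notation and two technical tools. For the basic facts on geodesics and cut loci the reader may consult \cite{carmo}.

\subsection{Covariance fields and their traces}

Let $M$ be a closed connected manifold of dimension $n\ge2$, with a smooth metric $G$, distance $d$ and volume measure $\mathcal V$. Smooth means $C^\infty$, and $C^{k,1}$ is the class of functions with Lipschitz derivatives of order $k$. For $p$ outside the cut locus of $q$ we write $\overrightarrow{qp}=\exp_q^{-1}p$. Following Balov \cite{balov}, the covariance field of a density $f$ and its trace are
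$$
\Sigma(q)=\int_M \overrightarrow{qp}\otimes\overrightarrow{qp}\,f(p)\,d\mathcal V(p),
$$
$$
\rho(q)=tr(G\Sigma(q))=\int_M d^2(q,p)f(p)\,d\mathcal V(p).
$$
Cut loci have volume zero. Dominated convergence therefore shows that $\Sigma$ is continuous (Propositions 1 and 2 in \cite{balov}), and that $\rho$ is $C^1$ with gradient $-2\int\overrightarrow{qp}\,f\,d\mathcal V$.

Later work concerns mostly $\rho$, because of its role in limit theorems for Fr\'echet means. Tran \cite{tran} computes its derivatives up to order four on round spheres. Hotz, Le and Wood \cite{hlw} identify the contribution of the cut locus to its second order term on compact manifolds. Under hypotheses on the behavior near the cut locus, Nakabayashi \cite{naka} obtains $C^{1,\alpha}$ regularity of $\rho$, and Qiu, Yao and Yu \cite{qyy} obtain $C^1$ regularity of its gradient. Cao \cite{cao} approaches the gradient and the Hessian through heat kernel smoothing. We assume nothing about the cut locus, which need not even be triangulable \cite{gs}. To our knowledge, no obstruction to smoothness that holds for all metrics on a given manifold has been found before.

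\subsection{A local form of the distance}

The symbol $\nabla$ denotes a Riemannian gradient and $\partial$ a derivative in coordinates.

\begin{lemma}\label{lem:model}
Let $q_0\ne p_0$, and fix coordinates at both points. There are coordinate balls $B_0$ about $q_0$ and $B$ about $p_0$, a compact manifold $Z$, and a function $u(q,x,z)$ smooth on a neighborhood of $\bar B_0\times\bar B\times Z$, such that the following holds for $q\in\bar B_0$ and $x\in\bar B$.
\begin{enumerate}
\item[(i)] $0<d(q,x)=\min_z u(q,x,z)$. The minimizers correspond bijectively to the minimizing geodesics from $q$ to $x$. At a minimizer, $-\nabla_qu$ and $\nabla_xu$ are the initial and final unit velocities of the geodesic.
\item[(ii)] $a=\partial_xu$ does not depend on $q$, and $z\mapsto a(x,z)$ is a diffeomorphism of $Z$ onto the ellipsoid of unit covectors at $x$.
\end{enumerate}
\end{lemma}
\pf
Let $Z$ be a geodesic sphere about $p_0$ whose radius is smaller than $d(q_0,p_0)$ and the injectivity radius. The map $z\mapsto\partial_xd(z,x)$ is a diffeomorphism onto the unit covectors for $x=p_0$, hence for all nearby $x$.

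The minimizing geodesics from $q_0$ to $p_0$ meet $Z$ in a compact set $Z_0$, which avoids the cut locus of $q_0$. So $d(q,z)$ is smooth for $q$ near $q_0$ and $z$ in a neighborhood of $Z_0$. Take a smooth $\chi:Z\to[0,1]$ supported in that neighborhood and equal to $1$ near $Z_0$, and put
$$
u(q,x,z)=\chi(z)d(q,z)+(1-\chi(z))(1+diam\,M)+d(z,x).
$$
Then $u\ge d(q,z)+d(z,x)\ge d(q,x)$. For $(q,x)$ near $(q_0,p_0)$, every minimizing geodesic from $q$ to $x$ meets $Z$, and by compactness it does so only where $\chi=1$. Thus the minimizers of $u$ are the points of $Z$ on such geodesics. The velocities are given by the first variation formula. A geodesic of given length is determined by its final velocity, so the bijection follows from (ii).
\qed

Both $\Sigma$ and $\rho$ are linear in $f$. To study them near $q_0$ we split $f$ by a smooth non-negative partition of unity. A piece supported close to $q_0$ gives a smooth contribution. Each of the other pieces may be taken with compact support in a ball $B$ from Lemma \ref{lem:model}. When working with such a piece we absorb the volume density into $f$ and integrate against $dx$.

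We let $q$ run at unit coordinate speed along a straight segment in $B_0$, with parameter $t$, and write
$$
u=u(t,x,z),\qquad H=\partial_tu,\qquad a=\partial_xu .
$$
By (ii), any smooth function of $(t,x,z)$ can be written as a smooth function of $(t,x,a)$, $a\in\mathbb R^n$: extend it from the ellipsoid to be constant on rays, and cut it off near $0$ and $\infty$. We denote this extension of $H$ by $\hat H$. Lengths, areas and angles in the $a$-space are Euclidean.

A triangle with sides $\ell_1,\ell_2,\ell_3$ and area $A$ has circumradius $R=\ell_1\ell_2\ell_3/4A$. If its vertices lie on the unit sphere, then $R\le1$. Our ellipsoids are images of that sphere under linear maps of bounded distortion. Therefore triangles inscribed in them satisfy
\begin{equation}\label{eq:circum}
R=\frac{\ell_1\ell_2\ell_3}{4A}\le C .
\end{equation}
Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on the segment, on $t,x,z$, or on the parameter $\eps\in(0,1)$ introduced next.

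\subsection{The soft minimum}

We smooth the minimum in the way that is customary in entropic optimal transport; see for example \cite{delalande}. Let $\lambda=\lambda_0+\eps\,vol_Z$, where $\lambda_0$ is a fixed finite measure on $Z$, possibly zero. Put
$$
u_\eps(t,x)=-\eps\log\int_Ze^{-u/\eps}d\lambda,\qquad \pi(t,x,z)=e^{(u_\eps-u)/\eps}.
$$
A ball of radius $\eps$ in $Z$ has $\lambda$-measure at least $\eps^n/C$, so $u_\eps\to d$ uniformly as $\eps\to0$. It follows that the probability measure $\pi\lambda$ concentrates on the minimizers of $u$.

Let $\E$ denote expectation over independent points $z_1,z_2,\dots$ with law $\pi\lambda$. A subscript $i$ means evaluation at $z_i$. Differentiation gives
\begin{equation}\label{eq:soft}
\partial_tu_\eps=\E H,\qquad \partial_xu_\eps=\E a,\qquad
\partial_x^2u_\eps=\E\,\partial_x^2u-\eps^{-1}Cov(a).
\end{equation}
The next lemma is a smooth form of the classical bound on the singular sets of a convex function \cite{aac}.

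\begin{lemma}\label{lem:bounds}
If $A$ is the area of the triangle $a_1a_2a_3$, then
$$
\eps^{-1}\int_B\E|a_1-a_2|^2dx\le C,\qquad \eps^{-2}\int_B\E A^2dx\le C .
$$
\end{lemma}
\pf
For a large constant $c$, the map $x\mapsto cx-\partial_xu_\eps$ has a symmetric Jacobian matrix which is at least $I+\eps^{-1}Cov(a)$, by (\ref{eq:soft}). The map is therefore injective on the ball $B$. Its image is uniformly bounded, and so
$$
\int_B\det(I+\eps^{-1}Cov(a))\,dx\le C .
$$
Let $\sigma_1,\sigma_2$ be the first two elementary symmetric functions of the eigenvalues of $Cov(a)$. The integrand is at least $\eps^{-1}\sigma_1+\eps^{-2}\sigma_2$, and $\E|a_1-a_2|^2=2\sigma_1$. After centering the $a_i$, the three summands in $2A=|a_1\wedge a_2+a_2\wedge a_3+a_3\wedge a_1|$ are orthogonal in $L^2$, each with mean square $2\sigma_2$. Thus $\E A^2=\frac32\sigma_2$.
\qed

\section{Derivatives of covariance fields}

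\subsection{A differentiation rule}

Let $w(t,x,z_1,\dots,z_k)$ be a smooth function, symmetric in the $z_i$, multiplied by a Lipschitz function of $x$ with compact support in $B$. Define
$$
J_k[w](t)=\eps^{1-k}\int_B\E\,w\,dx .
$$
We differentiate $J_k[w]$ while moving with the set where $u_1=\dots=u_k$. Suppose that $X(t,x,z_1,\dots,z_k)\in\mathbb R^n$ is smooth and symmetric in the $z_i$, and that $D=\partial_t+X\cdot\partial_x$ satisfies
\begin{equation}\label{eq:tie}
Du_1=\dots=Du_k .
\end{equation}
All derivatives in $t$ and $x$ are taken at fixed $z_i$. Put
$$
r(z_1,\dots,z_k;z)=H(z)-H_1+X\cdot(a(z)-a_1),
$$
$$
\cL w=\partial_tw+div_x(wX),\qquad
\cR w=\frac{k}{k+1}\sum_{j=1}^{k+1}w(\hat z_j)\,r(\hat z_j;z_j),
$$
where $\hat z_j$ is the list $z_1,\dots,z_{k+1}$ without $z_j$. The operator $\cR$ commutes with multiplication by functions of $(t,x)$.

\begin{lemma}\label{lem:rule}
Under condition (\ref{eq:tie}),
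\begin{align}
\frac{d}{dt}J_k[w]&=J_k[\cL w]+J_{k+1}[\cR w],\label{eq:rule}\\
\frac{d}{dt}J_k[u_\eps w]&=J_k[u_\eps\cL w+wDu_1]+J_{k+1}[(u_\eps+\eps/k)\cR w].\label{eq:rule2}
\end{align}
\end{lemma}
\pf
Let $\Pi=\pi_1\cdots\pi_k$. Since $\int div_x(w\Pi X)\,dx=0$, the derivative of $\int w\Pi\,dx$ is $\int(\Pi\cL w+wD\Pi)\,dx$. By (\ref{eq:soft}) and (\ref{eq:tie}),
$$
Du_\eps-Du_1=\int_Zr(z_1,\dots,z_k;z)\pi(z)\,d\lambda(z),\qquad
D\Pi=\frac k\eps(Du_\eps-Du_1)\Pi .
$$
Integrating over $z_1,\dots,z_k$ and symmetrizing gives (\ref{eq:rule}). For (\ref{eq:rule2}), apply (\ref{eq:rule}) to $u_\eps w$. Then use $\cL(u_\eps w)=u_\eps\cL w+wDu_\eps$ and the same formula for $Du_\eps$.
\qed

For $k=1$ we take $X=0$. For $k=2$ we take $X=-V_e$, where $e$ is the segment $a_1a_2$ and
$$
V_e=\int_0^1\partial_a\hat H(t,x,sa_1+(1-s)a_2)\,ds .
$$
Condition (\ref{eq:tie}) holds because $V_e\cdot(a_1-a_2)=H_1-H_2$. Write $[\eta]_e$ for the increment of a function $\eta(t,x,z)$ between the ends of $e$. Then
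\begin{equation}\label{eq:R1}
\cR\eta=-\tfrac12[\eta]_e[H]_e .
\end{equation}

Next we compute $\cR^2\eta$. It vanishes if two of the three points coincide. Otherwise $a_1a_2a_3$ is a triangle of area $A>0$. Within its plane, let $g$ be the gradient of the affine function with values $H_i$ at $a_i$, and let $\nu_e$ be the outer unit normal of the side $e$. For $e=a_1a_2$, the vector $g-V_e$ is orthogonal to $e$, so
$$
r(z_1,z_2;z_3)=(g-V_e)\cdot(a_3-a_1)=-\frac{2A}{|e|}(g-V_e)\cdot\nu_e .
$$
Summing over the three sides, we find
\begin{equation}\label{eq:R2}
\cR^2\eta=\frac{2A}{3}\sum_e\frac{[\eta]_e[H]_e}{|e|}\,(g-V_e)\cdot\nu_e .
\end{equation}

\subsection{Lipschitz continuity of the first derivatives}

For thin triangles the three terms of (\ref{eq:R2}) are too large to be estimated separately. They cancel to the order that Lemma \ref{lem:bounds} requires.

\begin{lemma}\label{lem:three}
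For every smooth $\eta$ we have $|\cR^2\eta|\le CA^2$.
\end{lemma}
\pf
Choose Cartesian coordinates in the plane of the triangle so that the vertices are $(-b_1,0)$, $(b_2,0)$, $(0,h)$, with the longest side as the base. Then $b_1,b_2,h>0$, the base has length $\ell=b_1+b_2$, and $2A=\ell h$. Let $\ell_1,\ell_2$ be the lengths of the other sides and $\theta_1,\theta_2$ their angles with the base. We have
$$
\ell_i\sin\theta_i=h,\quad b_i\sin\theta_i=h\cos\theta_i,\quad
\sin\theta_i\le\frac{\ell}{2R},\quad \frac{b_1b_2}{h}\le\frac{\ell_1\ell_2}{h}=2R .
$$

Let $K$ be the restriction of $\hat H$ to the plane minus its affine interpolant. It vanishes at the vertices and has bounded second derivatives. Interpolation along the base gives $|\partial_1K(0,0)|\le C\ell$ and $|K(0,0)|\le Cb_1b_2$. Since $K(0,h)=0$, the number $\mu=\partial_2K(0,0)$ satisfies $|\mu|\le C(b_1b_2/h+h)\le CR$. On the whole triangle,
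$$
\partial K=(0,\mu)+O(\ell).
$$
By (\ref{eq:circum}) this shows that $g$ is bounded. The gradient $\tilde g$ of the affine interpolant of $\eta$ is bounded for the same reason. So the quadratic form $Q(\tau)=(\tilde g\cdot\tau)(g\cdot\tau)$ has bounded coefficients. If $\tau_e$ is a unit tangent of $e$, formula (\ref{eq:R2}) reads
$$
\cR^2\eta=-\frac{2A}3\sum_eQ(\tau_e)\Phi_e,\qquad \Phi_e=\int_e\partial K\cdot\nu_e .
$$

The divergence theorem gives $\sum_e\Phi_e=O(A)$. We may thus subtract $Q(1,0)$ from each $Q(\tau_e)$, which removes the base from the sum. For the other two sides,
$$
Q(\tau_i)-Q(1,0)=(-1)^ic\sin\theta_i\cos\theta_i+c'\sin^2\theta_i,\qquad
\Phi_i=\mu b_i+O(\ell\ell_i),
$$
where $c$ and $c'$ are bounded and the same for both sides. The sum of the two products is
$$
\mu h\Big[c(\sin^2\theta_1-\sin^2\theta_2)+c'\sum_i\sin\theta_i\cos\theta_i\Big]+O(\ell h).
$$
The bracket is $O(\ell/R)$ and $\mu=O(R)$. So the whole expression is $O(\ell h)=O(A)$.
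\qed

\begin{theorem}\label{th:upper}
Let $M$ be a closed Riemannian manifold of dimension $n\ge2$, and let $f$ be a Lipschitz density. Then $\Sigma\in C^{1,1}$ and $\rho\in C^{2,1}$.
\end{theorem}
\pf
We work with one piece of $f$, and with $\lambda_0=0$. By Lemma \ref{lem:model}, each component of $\Sigma$ or of $\partial\rho$ has the form
$$
I(q)=\int_B\eta(q,x,z_*(q,x))f(x)\,dx .
$$
Here $z_*$ is the minimizer of $u$, which is unique for almost every $x$, and $\eta$ is a component of $u^2\nabla_qu\otimes\nabla_qu$ or of $2u\,\partial_qu$. On every segment $J_1[f\eta]\to I$ pointwise as $\eps\to0$. Two applications of (\ref{eq:rule}) give
$$
\frac{d^2}{dt^2}J_1[f\eta]=J_1[f\partial_t^2\eta]+J_2[f\cR\partial_t\eta+\cL(f\cR\eta)]+J_3[f\cR^2\eta].
$$
The first term is bounded. By (\ref{eq:R1}), each summand in the argument of $J_2$ is a bounded factor times two increments of smooth functions. So this argument is $O(|a_1-a_2|^2)$. The argument of $J_3$ is $O(A^2)$ by Lemma \ref{lem:three}. Lemma \ref{lem:bounds} now bounds the second derivative, uniformly in $\eps$ and in the segment.

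In the limit, $I+C|q|^2$ is convex and $I-C|q|^2$ is concave on $B_0$. A function with these two properties is $C^{1,1}$.
\qed

A related result for minima of finitely many functions is the $C^{2,\alpha}$ regularity of Kantorovich's functional in \cite{kmt}, with constants that depend on the finite configuration. Here the minimum is over a continuum, and its branches may come arbitrarily close to each other.

\begin{example}\label{ex:klein}\rm
Let $M$ be the flat Klein bottle obtained from $\mathbb R^2$ by the motions $(x,y)\mapsto(x+L,-y)$ and $(x,y)\mapsto(x,y+1)$. Let $f=1/L$ be the uniform density. For $q=(x,y)$ let $s$ be the fractional part of $-2y$, and put $b=s(1-s)/L^2$.

Seen from $q$, the orbit of $q$ consists of the points $(2kL,l)$ and $((2k+1)L,s+l)$, $k,l\in\mathbb Z$. So $\overrightarrow{qp}=(\xi,\zeta)$ is uniformly distributed on the set
$$
|\zeta|\le\tfrac12,\qquad |\xi|\le L,\qquad 2L|\xi|\le L^2+m(\zeta),
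$$
where $m(\zeta)=dist(\zeta-s,\mathbb Z)^2-\zeta^2$. The function $m/L^2$ goes linearly from $-b$ to $b$ and linearly back, so its values are uniformly distributed on $[-b,b]$. Let $\bar m$ be its truncation to $[-1,1]$. The section at height $\zeta$ has half-width $L(1+\bar m)/2$. Hence $\Sigma_{12}=0$ and
$$
\Sigma_{11}=\frac{L^2}{12}\int_{-1/2}^{1/2}(1+\bar m)^3d\zeta=\frac{L^2}{12}\cdot
\begin{cases}1+b^2,& b\le1,\\ 4-2/b,& b\ge1.\end{cases}
$$
By periodicity $\int(\zeta^2+m)^2d\zeta=\int\zeta^4d\zeta$, that is, $\int\zeta^2m\,d\zeta=-\frac12\int m^2d\zeta$. For $b\le1$ this gives
$$
\Sigma_{22}=\frac1{12}-\frac{L^2b^2}{6}.
$$

If $L<1/2$, then $b$ passes through $1$ with non-zero derivative. The second derivative of $\Sigma_{11}$ jumps there, and $\Sigma\notin C^2$. Products with flat tori give the same conclusion in every dimension $n\ge2$.

If $L\ge1/2$, then $b\le1$ everywhere. The function $b^2$ is smooth except where $2y\in\mathbb Z$, and near $y=0$ we have $L^4b^2=4y^2-16|y|^3+16y^4$. In this case $\Sigma\in C^{2,1}$, while $\rho\notin C^3$.
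\qed
\end{example}

\subsection{The fourth derivative on surfaces}

From now on $n=2$. Then $Z$ is a circle, and the differentiation rule can be applied once more. For $k=3$ we take $X=-g$, with $g$ as in (\ref{eq:R2}). This satisfies (\ref{eq:tie}), and it extends smoothly to triples with repeated points. Indeed, take a coordinate $s$ on an arc of $Z$ that contains the three points. In terms of divided differences, $g$ solves
$$
g\cdot a[s_1,s_2]=H[s_1,s_2],\qquad g\cdot a[s_1,s_2,s_3]=H[s_1,s_2,s_3].
$$
The coefficients of this system are smooth. It is non-singular, because a line meets an ellipse in at most two points, counted with multiplicity.

Consider four distinct points $a_1,\dots,a_4$ in cyclic order on the ellipse. Let $A_j$ be the area of the triangle $T_j$ formed by the three points other than $a_j$, and put $c_j=(-1)^jA_j$. By Cramer's rule,
\begin{equation}\label{eq:dep}
\sum_jc_j=0,\qquad\sum_jc_ja_j=0 .
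\end{equation}
The following identity shows that the only possibly unbounded term in the fourth derivative has a sign.

\begin{lemma}\label{lem:four}
With $W=\sum_jc_jH_j$ we have
$$
\cR^3H=\frac{W^4}{4A_1A_2A_3A_4}.
$$
\end{lemma}
\pf
Let $l_j$ be the affine interpolant of $H$ on $T_j$, with gradient $g_j$. By (\ref{eq:dep}), $r(\hat z_j;z_j)=H_j-l_j(a_j)=W/c_j$. Let $\nu_{e,j}$ be the outer normal of $T_j$ on the side $e$. Then (\ref{eq:R2}) gives
$$
\cR^3H=\frac W2\sum_j(-1)^j\sum_{e\subset\partial T_j}\frac{[H]_e^2}{|e|}(g_j-V_e)\cdot\nu_{e,j}.
$$
Fix $e=a_ka_m$, and let $i,j$ be the remaining indices, so that $e$ is a side of $T_i$ and $T_j$. The points $a_i,a_j$ lie on the same side of $e$ exactly when $i-j$ is odd. Hence $(-1)^i\nu_{e,i}=-(-1)^j\nu_{e,j}$, and $V_e$ cancels.

The function $l_j-l_i$ vanishes on $e$. It equals $W/c_i$ at $a_i$, which is the third vertex of $T_j$ and lies at distance $2A_j/|e|$ from the line through $e$. So $e$ contributes to the double sum the amount
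$$
(-1)^j\frac{[H]_e^2}{|e|}(g_j-g_i)\cdot\nu_{e,j}=-\frac{W[H]_e^2}{2c_ic_j}
=-\frac{W\,c_kc_m(H_k-H_m)^2}{2A_1A_2A_3A_4}.
$$
Finally, $\sum_{k<m}c_kc_m(H_k-H_m)^2=-W^2$, because $\sum_kc_k=0$.
\qed

\begin{proposition}\label{prop:jump}
Let $f\ge0$ be a smooth density on a closed surface. Suppose that $q$ and $p$ are joined by four distinct minimizing geodesics, and possibly by others. Number the four in cyclic order at $p$. Let $v_j$ be their unit velocities at $q$, and form the areas $A_j$ from their unit velocities at $p$. For a unit vector $\omega$ at $q$ put
$$
\kappa=\frac{d(q,p)f(p)}{A_1A_2A_3A_4}\Big|\sum_j(-1)^jA_j\langle v_j,\omega\rangle\Big|^3 .
$$
Then, near $t=0$ and in the sense of generalized functions,
$$
\frac{d^4}{dt^4}\rho(\exp_qt\omega)\ge\kappa\,\delta_0-C .
$$
In particular, if $\kappa>0$, then $\rho$ is not three times differentiable at $q$.
\end{proposition}
\pf
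We use normal coordinates at $q$ and at $p$. We choose the partition of unity so that one piece lies in the ball $B$ about $p$ and agrees with $f$ near $p$.

{\it A lower bound for each piece.} Let $\cS_k$ be the class of smooth symmetric functions $w(t,x,z_1,\dots,z_k)$, compactly supported in $x$, that vanish when two of the $z_i$ coincide. For $k\le3$ this class is preserved by $\cL$ and by multiplication by $Du_1$. Also $\cR\cS_k\subset\cS_{k+1}$, since $r(z_1,\dots,z_k;z_i)=0$ for $i\le k$.

In a coordinate $s$ on an arc of $Z$, a function $w\in\cS_k$ is smoothly divisible by $\prod_{i<j}(s_i-s_j)$. The quotient is antisymmetric, so it is divisible by the same product again. Hence $|w|\le C\prod_{i<j}|a_i-a_j|^2$. By (\ref{eq:circum}) and Lemma \ref{lem:bounds}, both $J_k[w]$ and $J_k[u_\eps w]$ are bounded uniformly in $\eps$ when $w\in\cS_k$ and $k\le3$.

Let $\rho_\eps(t)=\int u_\eps^2f\,dx$. It converges uniformly to the contribution of our piece to $\rho$, and its derivative is $2J_1[u_\eps fH]$. Differentiate three more times by Lemma \ref{lem:rule}. The index $k=4$ is reached only by applying $\cR$ at every step, and all the other terms are bounded. Therefore
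\begin{equation}\label{eq:fourth}
\rho_\eps^{(4)}=2J_4\big[(u_\eps+\tfrac{11}6\eps)f\,\cR^3H\big]+O(1).
\end{equation}
For small $\eps$ we have $u_\eps>0$. The argument of $J_4$ is then non-negative by Lemma \ref{lem:four}, so $\rho_\eps^{(4)}\ge-C$. This bound passes to the limit.

{\it The atom.} Now take the piece at $p$. Let $z_1^0,\dots,z_4^0$ be the minimizers that correspond to our four geodesics, and let $\lambda_0$ be the sum of the unit masses at these points. Let $\beta_j=(H,a)\in\mathbb R^3$, evaluated at $t=0$, $x=0$, $z=z_j^0$. Its first coordinate is $-\langle v_j,\omega\rangle$. With $W$ evaluated at the same points, $\kappa=d(q,p)f(p)|W|^3/(A_1A_2A_3A_4)$. We may assume that $W\ne0$.

Substitute $(t,x)=\eps\xi$, with $\xi\in\mathbb R^3$ fixed. For all $z$ we have $u(\eps\xi,z)\ge d(q,p)-C\eps|\xi|$, and the continuous part of $\lambda$ has mass $O(\eps)$. So this part disappears in the limit, however many other minimizing geodesics there are, and
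$$
\pi(\eps\xi,z_j^0)\to\pi_j^0(\xi)=\frac{e^{-\beta_j\cdot\xi}}{\sum_ie^{-\beta_i\cdot\xi}} .
$$
The determinant of $\beta_1-\beta_4,\beta_2-\beta_4,\beta_3-\beta_4$ is $\pm2W$. Hence $\xi\mapsto(\pi_1^0,\pi_2^0,\pi_3^0)$ is a diffeomorphism onto the open standard simplex, with Jacobian of absolute value $2|W|\pi^0_1\pi^0_2\pi^0_3\pi^0_4$. The simplex has volume $1/6$, so $\int\pi^0_1\pi^0_2\pi^0_3\pi^0_4\,d\xi=1/(12|W|)$.

Integrate (\ref{eq:fourth}) against a test function $\psi\ge0$. In the expectation keep only the $24$ orderings of $z_1^0,\dots,z_4^0$. Fatou's lemma gives
\begin{align*}
\liminf_{\eps\to0}\int\psi\rho_\eps^{(4)}dt+C\int\psi\,dt
&\ge2\psi(0)d(q,p)f(p)\cdot\frac{24\,W^4}{4A_1A_2A_3A_4}\cdot\frac1{12|W|}\\
&=\kappa\psi(0).
\end{align*}
Adding the pieces proves the inequality.

It follows that the second derivative of $\rho(\exp_qt\omega)$ becomes convex after we add $Ct^2/2-\kappa\max(t,0)$. So its one-sided derivatives at $0$ exist and differ by at least $\kappa$.
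\qed

The constant $\kappa$ is attained. In Example \ref{ex:klein} take $L=1$, $q=(0,0)$, $p=(\frac12,\frac12)$ and $\omega=(0,1)$. Then $A_j=1$, $|W|=2\sqrt2$ and $\kappa=16$. The formulas of the example give $\rho=\frac16-\frac13y^2+\frac43|y|^3-\frac43y^4$, whose third derivative jumps by $16$.

\section{The obstruction on closed surfaces}

It remains to find four geodesics with $\kappa>0$. This is a non-degeneracy condition, and we need it for every metric. We will derive it from a property of cyclic orders.

\subsection{Twisted quadruples}

\begin{definition}
Consider four minimizing geodesics from $q$ to $p$, no two of them homotopic with fixed ends, numbered in cyclic order at $p$. Let $v_1,\dots,v_4$ be their unit velocities at $q$. The quadruple is twisted if $v_1,v_3$ do not separate $v_2$ from $v_4$ on the unit circle. We denote by $\cT$ the set of points $q$ from which a twisted quadruple starts.
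\end{definition}

In other words, the cyclic order at $q$ is neither the order at $p$ nor its reverse. For a twisted quadruple $\sum_jc_jv_j\ne0$. Otherwise, since $A_1+A_3=A_2+A_4$, the chords $v_1v_3$ and $v_2v_4$ would meet. So Proposition \ref{prop:jump} has the following consequence.

\begin{corollary}\label{cor:twist}
If $f$ is smooth and positive, then $\rho$ is not three times differentiable at any point of $\cT$.
\end{corollary}

Twisted quadruples survive passage to the limit.

\begin{lemma}\label{lem:limit}
Let smooth metrics $G_k$ converge to $G$ in $C^2$, and let $q_k\in\cT(G_k)$ converge to $q$. Then $q\in\cT(G)$. In particular $\cT$ is compact.
\end{lemma}
\pf
Along a subsequence the four geodesics converge in $C^1$ to minimizing geodesics of $G$. The limits are pairwise non-homotopic, hence distinct. They have equal lengths, so their directions are distinct at both ends. Therefore both cyclic orders are preserved.
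\qed

\subsection{Dirichlet polygons}

In this subsection and the next, $M$ is a closed surface other than the sphere, the projective plane and the torus, and the metric is real-analytic. The universal cover $\tilde M$ is homeomorphic to a plane, and we fix an orientation of it. The deck group $\Gamma$ is torsion-free. For $q\in\tilde M$ and $\alpha\in\Gamma$ define the cell
$$
P_\alpha=P_\alpha(q)=\{x\in\tilde M:\ d(x,\alpha q)\le d(x,\beta q)\textrm{ for all }\beta\in\Gamma\}=\alpha P_1 .
$$

We use the theorem of Myers \cite{myers} that on a closed real-analytic surface the cut locus of every point is a finite graph; see also \cite{buchner}. The complement of the cut locus of the image of $q$ is an open disc. The cell $P_\alpha$ is the closure of the lift of this disc that contains $\alpha q$.

Delete from the cut locus, one after another, all edges with a free end. The complement remains a disc, and the closures of its lifts do not change. Then suppress the vertices of degree two. The remaining graph has Euler characteristic $\chi(M)-1<0$, and all its degrees are at least three. Its preimage is a locally finite graph in $\tilde M$ whose closed faces are the cells. The words vertex and edge refer to this graph.

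\begin{lemma}\label{lem:cells}
Each cell is a polygon, that is, its boundary walk is a simple closed curve. If two cells share an edge, then their intersection is that edge.
\end{lemma}
\pf
First, $P_1$ does not separate the plane. Otherwise let $\hat P$ be its union with the bounded components of its complement. Such a component contains an open face, so $\beta P_1\subset\hat P$ for some $\beta\ne1$. Then $\beta\hat P\subset\hat P$, and the infinite set $\{\beta^kq:k\ge0\}$ is bounded. This is impossible.

Suppose that the boundary walk of $P_1$ visits a point $x$ twice. Joining the two visits through the open face gives a Jordan curve in $P_1$. It encloses a non-empty finite part of the graph, in which only $x$ can be a free end. This part contains a cycle, so the curve encloses another face. Then $P_1$ separates the plane, a contradiction.

Now let $P_1$ and $P_\gamma$ share an edge, and let $\beta\ne1,\gamma$. Consecutive cells of the sequence $P_{\beta\gamma^k}$, $k\in\mathbb Z$, share an edge. At least one of the halves $k\ge0$ and $k\le0$ contains neither $P_1$ nor $P_\gamma$. Its open faces, with the open edges between them, form an unbounded connected set disjoint from $P_1\cup P_\gamma$. So $P_1\cup P_\gamma$ encloses no face, and does not separate the plane.

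The union of two closed discs with disconnected intersection separates the plane. Hence $P_1\cap P_\gamma$ is connected. Two common edges cannot meet at a vertex, because each polygon occupies one sector there and the degree is at least three.
\qed

It follows that the vertices are exactly the points that lie in three or more cells.

\subsection{Signs of vertices}

Let $p$ be a vertex, and let $P_{\alpha_1},\dots,P_{\alpha_k}$ be the cells around it in counterclockwise order. The points $\alpha_i^{-1}p$ are distinct corners of $P_1$. Choose a minimizing geodesic from each $\alpha_iq$ to $p$. These project to pairwise non-homotopic minimizing geodesics of $M$.

Each of the geodesics runs inside its cell, so they arrive at $p$ in the order $1,\dots,k$. Their translates by $\alpha_i^{-1}$ join $q$ to the corners $\alpha_i^{-1}p$ inside $P_1$ and meet only at $q$. So their cyclic order at $q$ is the order of these corners on $\partial P_1$.

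Suppose that $q$ does not lie over $\cT$. Then any four of the corners occur on $\partial P_1$ in the order of their indices or in the reverse order. Hence two triples with two common elements are both preserved or both reversed, and so the same is true of all triples.

\begin{definition}
For $q$ not over $\cT$, the sign $s(q,p)$ of a vertex $p$ is $+1$ if the corners $\alpha_1^{-1}p,\dots,\alpha_k^{-1}p$ occur counterclockwise on $\partial P_1$, and $-1$ if they occur clockwise. An edge is mixed if its ends have opposite signs.
\end{definition}

Replacing $p$ by $\beta p$ does not change the list of corners. Therefore
\begin{equation}\label{eq:sign}
s(q,\beta p)=\pm s(q,p),\quad\textrm{as $\beta$ preserves or reverses orientation.}
\end{equation}
The sign is also continuous on the set of pairs $(q,p)$ where it is defined. Indeed, it can be read from the directions of any three of the geodesics, and these stay distinct in a limit, as in Lemma \ref{lem:limit}.

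The count in the orientable case of the next proof is a version of a known property of maps with one face; see Bacher and Vdovina \cite{bv} and the trisection lemma of Chapuy \cite{chapuy}.

\begin{lemma}\label{lem:mixed}
If $q$ does not lie over $\cT$, then $P_1\cap P_\gamma$ is a mixed edge for some $\gamma\in\Gamma$ with infinitely many conjugates.
\end{lemma}
\pf
If $\chi(M)<0$, the centralizer of every $\gamma\ne1$ is cyclic and has infinite index. In that case any mixed side of $P_1$ will do.

Let the graph in $M$ have $n_0$ vertices and $n_1$ edges, so that $\chi(M)=n_0-n_1+1$. Number the $N=2n_1$ corners of $P_1$ counterclockwise by residues modulo $N$. Side $i$ goes from corner $i$ to corner $i+1$, and $\Gamma$ pairs it with a side $i^*$.

{\it Non-orientable $M$ with $\chi(M)<0$.} By (\ref{eq:sign}) both signs occur. The graph in $\tilde M$ is connected, so some edge is mixed. Its translates are mixed too, and one of them is a side of $P_1$.

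{\it Orientable $M$.} Corner $i$ is glued across side $i$ to corner $\sigma(i)=i^*+1\ne i$. The cycles of $\sigma$ list the corners around the vertices of $M$, always in the same sense of rotation. Let $[m]\in\{0,\dots,N-1\}$ be the residue of $m$. Since $[i^*-i]+[i-i^*]=N$, we have
$$
\sum_i[\sigma(i)-i]=\sum_i([i^*-i]+1)=N(n_1+1).
$$
A cycle of length $k$ contributes $N$ to this sum if it runs counterclockwise around $\partial P_1$, and $(k-1)N$ if it runs clockwise. If no side is mixed, all cycles run the same way. Then $n_0=n_1+1$ or $2n_1-n_0=n_1+1$. This means $\chi(M)=2$ or $\chi(M)=0$, which we have excluded.

{\it The Klein bottle.} In the group of Example \ref{ex:klein}, let $\beta$ be the vertical translation. An orientation-reversing $\gamma$ has the distinct conjugates $\beta^k\gamma\beta^{-k}=\beta^{2k}\gamma$. So we need a mixed side whose pairing reverses orientation. From $n_1=n_0+1$ and $2n_1\ge3n_0$ we get $N=4$ or $N=6$. We describe the pairing by the usual boundary word.

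Suppose that two consecutive sides are paired. They read $xx$, since $xx^{-1}$ would give a vertex of degree one. Their pairing reverses orientation and carries one end of the first side to its other end. This side is mixed by (\ref{eq:sign}). Assume from now on that no consecutive sides are paired.

If $N=4$, the word is $xyxy^{-1}$, starting from side $0$. The corners then occur around the vertex in the order $0,2,3,1$. This gives a twisted quadruple, contrary to the hypothesis.

If $N=6$, there are two vertices, both of degree three. A loop at such a vertex would give consecutive paired sides. So all three edges join the two vertices, and the boundary walk alternates between them. Hence two paired sides have the same direction exactly when their distance is even. The surface is not orientable, so some pair is at distance two, and the word is $xyxzy^{-1}z$. Turn about corner $i$, starting in $P_1$ and crossing side $i$ first. For $i=0$ we meet the corners $0,2,4$, and for $i=1$ we meet $1,5,3$. These two orders on $\partial P_1$ are opposite. So side $0$ is mixed, and its pairing reverses orientation.
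\qed

A mixed edge cannot disappear as long as $q$ avoids $\cT$.

\begin{lemma}\label{lem:persist}
Let $\tilde Y\subset\tilde M$ be a connected set with no point over $\cT$, and let $\gamma\ne1$. If $P_1(q)\cap P_\gamma(q)$ is a mixed edge for one $q\in\tilde Y$, then it is a mixed edge for all $q\in\tilde Y$.
\end{lemma}
\pf
Let $Y_\gamma$ be the set of $q\in\tilde Y$ with this property. We show that it is closed and open in $\tilde Y$.

Let $q_k\in Y_\gamma$ tend to $q\in\tilde Y$. Along a subsequence, the edges converge to a connected compact subset of $P_1(q)\cap P_\gamma(q)$, and their ends converge to vertices $p^+,p^-$ in this subset. These have opposite signs, so $p^+\ne p^-$. The two cells therefore share an edge. By Lemma \ref{lem:cells} its ends are $p^+$ and $p^-$, so $q\in Y_\gamma$.

Now let $q\in Y_\gamma$, with an edge from $p^+$ to $p^-$, and let $q'\in\tilde Y$ be close to $q$. A small closed disc about an inner point of the edge meets the interiors of $P_1(q)$ and $P_\gamma(q)$, and no other cell. The same is true for $q'$, so $P_1(q')$ and $P_\gamma(q')$ share an edge. To locate its ends, put
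$$
m_q(x)=\min_{\beta\ne1,\gamma}d(x,\beta q),
$$
$$
\Psi_q(x)=\big(d(x,q)-m_q(x),\ d(x,\gamma q)-m_q(x)\big)\in\mathbb R^2 .
$$
The zeros of $\Psi_q$ are the vertices in $P_1(q)\cap P_\gamma(q)$. The plane of values is divided into three convex sectors,
$$
\{y_1\le\min(y_2,0)\},\qquad\{y_2\le\min(y_1,0)\},\qquad\{y_1,y_2\ge0\}.
$$
Their preimages are $P_1(q)$, $P_\gamma(q)$ and the union of the other cells.

Each of $p^\pm$ has arbitrarily small disc neighborhoods whose boundary contains no vertex and consists of three arcs, one in each preimage. On such a boundary $\Psi_q$ has winding number $\pm1$. So does $\Psi_{q'}$ for $q'$ close enough to $q$. Hence $P_1(q')\cap P_\gamma(q')$ contains a vertex near $p^+$ and a vertex near $p^-$. They have opposite signs by continuity, and they are the ends of the common edge by Lemma \ref{lem:cells}. Thus $q'\in Y_\gamma$.
\qed

\subsection{The main theorem}

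\begin{theorem}\label{th:main}
Let $M$ be a closed connected surface other than the sphere, the projective plane and the torus, with any smooth metric.
\begin{enumerate}
\item[(i)] The compact set $\cT$ meets the union of any finite family of loops that have a common base point and generate $\pi_1(M)$. Its one-dimensional Hausdorff measure is positive.
\item[(ii)] For every smooth positive density, $\rho=tr(G\Sigma)$ is of class $C^{2,1}$ and is not three times differentiable at any point of $\cT$. In particular $\Sigma\notin C^3$.
\end{enumerate}
\end{theorem}
\pf
Suppose that the union $Y$ of such a family avoids $\cT$. The surface has a real-analytic structure, and analytic metrics are $C^2$-dense among smooth ones. Since $Y$ is compact, Lemma \ref{lem:limit} shows that $Y$ avoids $\cT$ for all nearby metrics. So we may assume that the metric is analytic.

The preimage $\tilde Y\subset\tilde M$ is connected and $\Gamma$-invariant. Take $q\in\tilde Y$, and let $\gamma$ be given by Lemma \ref{lem:mixed}. By Lemma \ref{lem:persist}, the cells $P_1(\beta q)$ and $P_\gamma(\beta q)$ meet for every $\beta\in\Gamma$. A common point is within $diam\,M$ of both $\beta q$ and $\gamma\beta q$. Hence
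$$
d(q,\beta^{-1}\gamma\beta q)=d(\beta q,\gamma\beta q)\le2\,diam\,M\qquad\textrm{for all }\beta\in\Gamma .
$$
Only finitely many elements of $\Gamma$ move $q$ by at most this distance, while $\gamma$ has infinitely many conjugates. This contradiction proves the first claim.

A closed set of zero length does not separate the plane. If $\cT$ had zero length, we could join a point of $\tilde M$ to its images under generators of $\Gamma$ by paths that avoid the preimage of $\cT$. Their projections would contradict the first claim. This proves (i).

Part (ii) follows from (i), Theorem \ref{th:upper} and Corollary \ref{cor:twist}.
\qed

\begin{corollary}
For a closed connected surface $M$ the following are equivalent.
\begin{enumerate}
\item[(i)] For some smooth metric and some smooth positive density, $\rho\in C^3$.
\item[(ii)] For some smooth metric, every smooth density has a smooth covariance field.
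\item[(iii)] $M$ is the sphere, the projective plane or the torus.
\end{enumerate}
\end{corollary}
\pf
Clearly (ii) implies (i), and (i) implies (iii) by Theorem \ref{th:main}. Each surface in (iii) has a metric with a transitive Lie group of isometries. For an isometry $\phi$ and a fixed point $q$,
$$
\Sigma(\phi q)=(d\phi\otimes d\phi)\int_M\overrightarrow{qp}\otimes\overrightarrow{qp}\,f(\phi p)\,d\mathcal V(p).
$$
The right side is smooth in $\phi$, and $\phi\mapsto\phi q$ is a submersion onto $M$. This gives (ii).
\qed

\subsection{Summary}

For Lipschitz densities on closed manifolds of dimension at least two, continuity of the covariance field improves to $C^{1,1}$, and continuity of its trace improves to $C^{2,1}$. On all closed surfaces except the three homogeneous ones, no smooth metric and no smooth positive density can make the trace $C^3$. The fundamental group forces twisted quadruples of geodesics. Each of them makes the third derivative jump upward, and nothing can cancel the jump.

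On these surfaces, and for these densities, the full tensor field is always $C^{1,1}$ and never $C^3$. Neither bound can be improved in general: by Example \ref{ex:klein}, the field fails to be $C^2$ on some flat Klein bottles and is $C^{2,1}$ on others. We do not know whether it can be $C^2$ when the Euler characteristic is negative, or whether a similar obstruction holds for all metrics in higher dimensions.

\end{document}
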